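# The stability threshold of random Hankel models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be the $L\times N$ Hankel matrix of Gaussian white noise, and let $H'$ be its time shift. Lawrence, Loewen, Wang, Forbes and Gopaluni proved that, at fixed depth $L$, the transition matrix $H^+H'$ has spectral radius at most $1+o(1)$. We determine the depth at which this model loses stability. Suppose that $L\log N/N\to\gamma<\infty$. With probability tending to one, the model is strictly stable if $\gamma<\pi^2/4$ and unstable if $\gamma>\pi^2/4$. The constant comes from a deterministic stability test that is asymptotically sharp. We apply the test to narrow frequency bands of the data, after showing that a model of fixed depth approximates the deep model on each band.

## 1. Introduction

A Hankel matrix of measured data can serve as a simulator. In the stabilizing reinforcement learning scheme of Lawrence et al. [1], this simulator is the internal model of a Youla–Kučera controller, so it has to be stable. Its free response follows the recursion $\alpha_{t+1}=H^+H'\alpha_t$, and noise can push the eigenvalues of $H^+H'$ outside the unit circle.

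The main probabilistic theorem of [1] isolates this effect. Let $\omega_0,\omega_1,\ldots$ be independent standard normal variables, and put
$$H=(\omega_{i+j}),\qquad H'=(\omega_{i+j+1}),\qquad 0\le i<L,\quad 0\le j<N.$$
The theorem says that for fixed $L$ there are $\epsilon_N\to0$ with $\Pr\{\rho(H^+H')<1+\epsilon_N\}\to1$. This bound does not give stability. It also does not say how deep a model a given record can support, although depth can greatly improve prediction [2].

### 1.1 Contributions

We prove in Theorem 7 that stability is lost at
$$L\sim\frac{\pi^2}{4}\,\frac{N}{\log N}.$$
At any smaller multiple of $N/\log N$, the spectral radius is at most $e^{-c/L}$ with probability tending to one. At any larger multiple it is at least $e^{c/L}$.

The proof has two main ingredients. The first is a stability test for arbitrary data, which uses only the quality of the fit and the leverage of the last column of $H'$. The second approximates the deep model, near each frequency, by a model of fixed depth fitted to a subband of the data. This approximation remains valid on the rare bands that cause instability.

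### 1.2 Related work

The model $H^+H'$ is equivalent to a least-squares autoregression of order $L$, known in signal processing as the covariance method. Unlike the Yule–Walker fit, it need not be stable [3]. At fixed depth, classical consistency [4] already gives $\rho(H^+H')\to0$. Autoregressions of growing order were studied by Berk [5] for $L^3/N\to0$, and by An, Chen and Hannan [6] for Yule–Walker fits with orders up to about $\sqrt{N/\log N}$. Onatski and Uhlig [7] showed that the fitted roots equidistribute on the unit circle when $\log N\ll L\ll N^{1/3}$.

Singular values of the data matrix are treated in [2, 8, 9]. Large deviations of the least-squares coefficient at order one were computed by Bercu, Gamboa and Rouault [10]. We know of no earlier result that locates the loss of stability.

Several of our tools are borrowed. The recursion in Section 3.1 is a form of the least-squares lattice of Lee, Morf and Friedlander [11] and Lev-Ari and Kailath [12]. We reach it through the usual monotone Riccati iteration of Kalman filtering. Writing a rare Gaussian sample as a typical sample plus a small shift is an idea used by Friz and Oberhauser [13]. Gaussian interpolation and exponential change of measure are standard.

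### 1.3 Notation

We identify a sequence $u$ with the function $u(z)=\sum_tu_tz^t$ on the unit circle $\mathbb T$, which carries normalized arc length. Products and conjugates are taken pointwise on $\mathbb T$, so a product is a convolution of sequences. We write $\|u\|$ for the $L^2$ norm and $\|u\|_\infty$ for the supremum on $\mathbb T$. Inner products are linear in the first argument.

The projection $P_I$ keeps the coefficients indexed by $I$, and $P_n=P_{[1,n]}$. The polynomials of degree at most $m$ form the space $\mathcal P_m$. For a Hermitian form $X$ we abbreviate $X(q,q)$ to $X(q)$. The symbols $\rho$, $^+$ and $\|\cdot\|_F$ denote spectral radius, pseudoinverse and Frobenius norm.

Positive constants $c,C$ never depend on $L$ or $N$. They do not depend on the auxiliary depth $m$ unless we say so or write $C_m$.

## 2. Background

### 2.1 Hankel models as linear predictors

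Let $X$ be a positive definite form on $\mathcal P_m$. Its *prediction polynomial* $a_X$ minimizes $X(a)$ subject to $a(0)=1$. Equivalently, $a_X(0)=1$ and $a_X\perp z\mathcal P_{m-1}$. Let $E(X)$ be this minimum, and let $B(X)$ be the minimum of $X$ over monic polynomials of degree $m$. In the monomial bases,
$$E(X)=\frac{\det X}{\det X|_{z\mathcal P_{m-1}}},\qquad B(X)=\frac{\det X}{\det X|_{\mathcal P_{m-1}}}.\tag{1}$$

A *record of size $(m,n)$* is a complex sequence $y$ supported in $[1-m,n]$. Its Gram form on $\mathcal P_m$ is
$$G_y(q)=\|P_n(qy)\|^2 .$$
When $G_y>0$, we write $a_y$ for its prediction polynomial and $r_y=P_n(a_yy)$ for the residual.

A *Gaussian record with parameter $\kappa\in[0,1]$* has independent centered Gaussian entries, whose real and imaginary parts are independent with variances $(1\pm\kappa)/(2n)$. It is *real* if $\kappa=1$ and *circular* if $\kappa=0$. For $n>m$ its Gram form is almost surely positive definite.

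The sequence $x_t=\omega_{t+L-1}/\sqrt N$, $1-L\le t\le N$, is a real Gaussian record of size $(L,N)$. The first $L-1$ rows of $H'$ are rows of $H$. Hence $H'H^+$ is a companion matrix whose last row contains the least-squares coefficients. Since $H'H^+$ and $H^+H'$ have the same nonzero eigenvalues,
$$\rho(H^+H')=\max\{1/|z|:\ a_x(z)=0\}.\tag{2}$$

### 2.2 Standard inequalities

**Gaussian concentration** [14]. A $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pr\{|F-\mathbb EF|>\lambda\}\le2e^{-\lambda^2/2}$. In particular, the distance to a set of probability at least $1/6$ exceeds $C+\lambda$ with probability at most $2e^{-\lambda^2/2}$.

**Bernstein's inequalities.** If $q\in\mathcal P_L$, then $\|q'\|_\infty\le L\|q\|_\infty$, and $|q(z)|\le|z|^L\|q\|_\infty$ for $|z|\ge1$.

**Weighted projections** [15]. If $w$ is a Muckenhoupt $A_2$ weight, the projections $P_I$ onto intervals are bounded on $L^2(w)$. The bound depends only on the $A_2$ constant of $w$.

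**Interpolation of weights** [16]. An operator with norm $A_0$ on $L^2$ and norm $A_1$ on $L^2(w)$ has norm at most $A_0^{1-\vartheta}A_1^\vartheta$ on $L^2(w^\vartheta)$, for $0\le\vartheta\le1$.

## 3. On the stability of deep Hankel matrices

### 3.1 A deterministic stability test

Let $y$ be a record of size $(m,n)$ with $G=G_y>0$. Define
$$\ell=\max_{0\ne q\in\mathcal P_{m-1}}\frac{|(qy)_n|^2}{G(q)},\qquad J(y)=\log\frac{G(1)}{E(G)(1-\ell)}\in[0,\infty].$$
The number $\ell$ is the leverage of the last column of the shifted Hankel matrix. The ratio $E(G)/G(1)$ is the fraction of energy that the fit leaves unexplained.

**Proposition 1.** *Fix $0<\tau<\pi/2$. If $m$ is sufficiently large and $J(y)\le\tau^2/m$, then*
$$\operatorname{Re}a_y(z)\ge e^{-\tau}\cos\tau-C/m\qquad(|z|\le1).$$

*Remark.* The proof writes $a_y(z)$ as an inner product of two vectors whose angle is at most about $\sqrt{mJ}$. A zero requires a right angle, which explains the constant $(\pi/2)^2$.

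*Proof.* **Step 1: removing the initial boundary.** Put $a=a_y$ and $E=E(G)$. For $q\in\mathcal P_{m-1}$,
$$G(zq)=G(q)-|(qy)_n|^2+|(qy)_0|^2.\tag{3}$$
Choose $u\in\mathcal P_{m-1}$ with $(qy)_n=G(q,u)$ for all such $q$. Then $G(u)=\ell<1$. For a form $X\ge0$ on $\mathcal P_m$, define a new form by
$$\begin{aligned}(\mathcal RX)(\sigma a+zq)&=E|\sigma|^2+\min_{\lambda\in\mathbb C}\{X(q-\lambda u)+(1-\ell)|\lambda|^2\}\\&=E|\sigma|^2+X(q)-\frac{|X(q,u)|^2}{X(u)+1-\ell}.\end{aligned}$$
The map $\mathcal R$ is monotone and continuous, and $\mathcal RG\le G$ by (3). So $\mathcal R^kG$ decreases to a fixed point $X$ with $0\le X\le G$.

If $X(\sigma a+zq)=0$, then $\sigma=0$ and $X(q)=0$. Descent on the degree therefore gives $X>0$. The fixed point equation also gives $a_X=a$, $E(X)=E$ and
$$X(zq)=X(q)-|f(q)|^2\qquad(q\in\mathcal P_{m-1})\tag{4}$$
for a linear functional $f$. The squared $X$-norm of $f$ is $X(u)/(X(u)+1-\ell)\le\ell$. By (1), $B(X)\ge E(1-\ell)$. After rescaling $X$, we thus have $X(1)=1$ and $B(X)\ge e^{-J(y)}$.

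**Step 2: the lattice.** Give $\mathcal P_m\oplus\mathbb C$ the squared norm $X(q)+|\sigma|^2$. By (4), the map $Vq=(zq,f(q))$ is an isometry on $\mathcal P_{m-1}$. Let $\phi_0=1,\phi_1,\ldots,\phi_m$ be the orthonormal polynomials of $X$ with positive leading coefficients. The spaces
$$\mathcal N_j=(\mathcal P_j\oplus\mathbb C)\ominus V\mathcal P_{j-1}$$
have dimension two. We construct an orthonormal basis $\Psi_j$ of each, written as a column, starting from the basis $(1,0),(0,1)$ of $\mathcal N_0$.

The unit vector $V\phi_j$ lies in $\mathcal N_j\oplus\mathbb C\phi_{j+1}$. Thus there are $\theta_j\in[0,\pi/2)$ and a unit vector $\nu_j\in\mathbb C^2$ for which the first line below holds. The second line defines $\Psi_{j+1}$.
$$\begin{aligned}V\phi_j&=\cos\theta_j\,\phi_{j+1}+\sin\theta_j\,\nu_j^*\Psi_j,\\ \Psi_{j+1}&=\Psi_j+\nu_j\big[(\cos\theta_j-1)\nu_j^*\Psi_j-\sin\theta_j\,\phi_{j+1}\big].\end{aligned}\tag{5}$$
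This is a rotation of $(\phi_{j+1},\Psi_j)$ into $(V\phi_j,\Psi_{j+1})$, so $\Psi_{j+1}$ is an orthonormal basis of $\mathcal N_{j+1}$. Comparing leading coefficients gives $B(X)=\prod_{j<m}\cos^2\theta_j$. Since $\theta^2\le-2\log\cos\theta$,
$$\sum_j\theta_j^2\le\tau^2/m,\qquad\sum_j\theta_j\le\tau.\tag{6}$$

Let $\Psi_j(z)\in\mathbb C^2$ contain the values at $z$ of the polynomial components of $\Psi_j$. In particular $\Psi_0(z)=e_1$. Eliminating $\phi_{j+1}$ from (5) gives
$$\Psi_{j+1}(z)=\Psi_j(z)+\nu_j\big[(\sec\theta_j-1)\nu_j^*\Psi_j(z)-\tan\theta_j\,z\phi_j(z)\big].\tag{7}$$
The vector $(a,0)$ lies in $\mathcal N_m$, and $X(q,a)=E(X)q(0)$ for all $q$. Expanding it in the basis $\Psi_m$ yields
$$a(z)=\frac{\Psi_m(0)^*\Psi_m(z)}{|\Psi_m(0)|^2}.\tag{8}$$

**Step 3: the angle.** Because (5) is a rotation,
$$|\Psi_{j+1}(z)|^2+|z\phi_j(z)|^2=|\Psi_j(z)|^2+|\phi_{j+1}(z)|^2 .$$
For $|z|\le1$, induction gives $|\phi_j(z)|\le|\Psi_j(z)|$. Then (7) implies
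$$|\Psi_{j+1}(z)-\Psi_j(z)|\le(|z|\theta_j+C\theta_j^2)\,|\Psi_j(z)|.$$
By (6), all these vectors are bounded by $C$, and $\Psi_m(0)=e_1+O(1/m)$.

Regard $\Psi_j(z)$ as a vector in $\mathbb R^4$. Step $j$ changes its direction, and the logarithm of its length, by at most $\theta_j+C\theta_j^2$. So $\Psi_m(z)$ has length at least $e^{-\tau-C/m}$ and makes an angle at most $\tau+C/m$ with $e_1$. Now apply (8). ∎

The value $\pi/2$ cannot be increased.

**Lemma 2.** *Fix $\pi/2<\tau<\pi$. There are $\epsilon>0$ and a closed disc $\mathcal D\subset\{\operatorname{Re}\alpha>0\}$ with the following property. For infinitely many $m$, there is a form $X>0$ on $\mathcal P_m$ such that:*

1. *$X$ satisfies (4) for some $f$, with $X(1)=1$ and $B(X)=\cos^{2m}(\tau/m)$.*
2. *Every entire function within $2\epsilon$ of $\alpha\mapsto a_X(e^{-\alpha/m})$ on $\mathcal D$ has a zero in $\mathcal D$.*

*Proof.* Every choice of $\theta_j,\nu_j$ comes from a form satisfying (4). To see this, take a space with orthonormal basis $\phi_0,\ldots,\phi_m,\delta$. Start from $\Psi_0=(\phi_0,\delta)^\top$, and define $V\phi_j$ and $\Psi_{j+1}$ by (5). Then $V$ is an isometry. Write $Vq=Zq+f(q)\delta$ with $Zq\perp\delta$. Since $\cos\theta_j>0$, the vectors $Z^j\phi_0$, $0\le j\le m$, are a basis of $\delta^\perp$. Identifying them with $z^j$ gives the form.

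Take $\theta_j=\theta=\tau/m$. Recursively choose $\nu_j$ to be the clockwise unit normal to the real vector $\Psi_j(1)$. By (5) and (7), $\phi_j(1)=|\Psi_j(1)|=\sec^j\theta$, and each step turns $\Psi_j(1)$ counterclockwise by exactly $\theta$. The boundedness estimates of Step 3 still apply. Hence $\|a_X\|_\infty\le C$ and
$$a_X(1)=\cos\tau+O(1/m).$$

For $0<z<1$, (5) gives $|\phi_{j+1}(z)|\le z|\phi_j(z)|+C/m$. Summing over $j$ gives $\sum_{j<m}|\phi_j(z)|\le C/(1-z)$. By (7) and (8),
$$|a_X(z)-1|\le\frac{C}{m(1-z)}.$$

The functions $a_X(e^{-\alpha/m})$ are bounded by $Ce^{|\alpha|}$, so a subsequence converges locally uniformly to an entire function $F$. This function is real on $\mathbb R$, with $F(0)=\cos\tau<0$ and $F(\alpha)\to1$ as $\alpha\to+\infty$. It therefore has a positive zero. Choose $\mathcal D$ around that zero and $\epsilon>0$ so that $|F|\ge3\epsilon$ on $\partial\mathcal D$. Rouché's theorem gives the claim. ∎

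### 3.2 Random records of fixed depth

We need a conditioning estimate that holds for both fixed and growing depth. For records of size $(L,N)$, put $K=N/L$. Let $[u](\zeta)$ be the root mean square of $u$ over the *window* $\{\zeta e^{i\theta}:|\theta|\le1/L\}$. Define
$$\Omega=\Big\{x:\ \sup_{\mathbb T}\,[x]\le C_0,\quad G_x(q)\ge\|q\|^2/C_0\ \text{ for all }q\in\mathcal P_L\Big\}.$$

**Lemma 3.** *Given $\gamma_0,D>0$, there is $C_0$ such that the following holds. If $K\ge C_0$ and $\log N\le\gamma_0K$, then every Gaussian record of size $(L,N)$ lies in $\Omega$ with probability at least $1-e^{-DK}$.*

The proof is in Appendix A.2. The next result turns the estimates of Section 3.1 into probabilities.

**Proposition 4.** *Fix $m$, and let $y$ be a circular Gaussian record of size $(m,n)$, with $n\to\infty$.*

*(a) For each $\lambda>0$, $\Pr\{J(y)>\lambda\}\le e^{-\lambda n+o(n)}$.*

*(b) Let $X>0$ satisfy (4) and $X(1)=1$. Each neighborhood of $X$ contains $G_y$ with probability at least $B(X)^ne^{-o(n)}$.*

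*Proof.* Constants in this proof may depend on $m$, $\lambda$ and $X$.

(a) Put $G^k(q)=\sum_{t=k+1}^n|(qy)_t|^2$ and $k_0=\lfloor\sqrt n\rfloor$. Apply Lemma 3 to the full and the shortened record. Outside an event of probability $e^{-\lambda n}$, we have $\|y\|\le C$ and $G^{k_0}(q)\ge c\|q\|^2$. By averaging, some $k\in[1,k_0]$ satisfies $\sum_{j<m}|y_{k-j}|^2=O(n^{-1/2})$.

On $\mathcal P_{m-1}$, let $\ell_k$ be the squared norm of $q\mapsto(qy)_n$ for the form $G^k(q)$. Let $\ell'$ be the squared norm of $q\mapsto(qy)_k$ for the form $G^k(zq)$. Then $\ell_k\ge\ell$ and $\ell'=O(n^{-1/2})$. Computing the determinant of the form $\sum_{t=k+1}^{n-1}|(qy)_t|^2$ in two ways gives
$$(1-\ell_k)\det G^k|_{\mathcal P_{m-1}}=(1-\ell')\det G^k|_{z\mathcal P_{m-1}}.$$
By (1),
$$E(G_y)(1-\ell)\ge E(G^k)(1-\ell_k)=B(G^k)(1-\ell')\ge(1-o(1))B(G^{k_0}).$$
If $J(y)>\lambda$, there is therefore a monic $b$ of degree $m$ with $\|b\|\le C$ and
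$$G^{k_0}(b)\le(e^{-\lambda}+o(1))\|y\|^2.\tag{9}$$
Rounding the coefficients to mesh $1/n$ preserves (9) and leaves $n^{O(1)}$ choices of $b$.

For fixed $b$, (9) defines a cone. Its probability is its relative volume in the unit ball of $\mathbb C^{n+m}$. Replacing the coordinates $y_{t-m}$ by $(by)_t$, for $k_0<t\le n$, is a triangular map of determinant one. The unit ball of $\mathbb C^k$ has volume $\pi^k/k!$, so the relative volume is at most
$$\binom{n+m}{k_0+m}(e^{-\lambda}+o(1))^{n-k_0}=e^{-\lambda n+o(n)}.$$
A union bound proves (a).

(b) Let $b$ be the monic minimizer for $X$, and put $\sigma^2=B(X)$. If $b=(z-\mu)q$, then
$$\sigma^2+|\mu|^2X(q)=X(zq)\le X(q).$$
So all zeros of $b$ lie in the open unit disc.

Define a law $\mathbb Q$ by taking a circular Gaussian record $u$ and solving backward in time:
$$y_{n-j}=f(z^j)+u_{n-j}\quad(0\le j<m),\qquad(by)_t=\sigma u_{t-m}\quad(t=n,\ldots,1).$$
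This recursion is stable. Hence $\mathbb E_{\mathbb Q}\|y\|^2\le C$, and $y_t\to0$ in probability for $t\le0$. For $q\in\mathcal P_{m-1}$ we get, in $\mathbb Q$-probability,
$$G_y(b)\to\sigma^2,\qquad G_y(b,q)\to0,\qquad G_y(q)-G_y(zq)\to|f(q)|^2.$$
The first limit is the law of large numbers. The second quantity is a sum of backward martingale differences with variance $O(1/n)$. The third limit follows from (3).

The form $X$ satisfies the limiting equations, and it is their only solution. Indeed, the difference of two solutions descends to polynomials modulo $b$. There it is invariant under multiplication by $z$, whose powers tend to zero. Thus $G_y\to X$, and in particular $\|y\|^2\to1$.

The density of the circular law with respect to $\mathbb Q$ is $\sigma^{2n}\exp(n\|u\|^2-n\|y\|^2)$. It equals $\sigma^{2n}e^{o(n)}$ with $\mathbb Q$-probability tending to one, which proves (b). ∎

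### 3.3 Random Hankel matrices of growing depth

Let $x$ be the real Gaussian record of Section 2.1, and suppose that $L\log N/N\to\gamma<\infty$. We first control $a_x$ at a single frequency.

**Proposition 5.** *One can choose $C_0$ so that, for large $N$, $\Pr\{x\notin\Omega\}\le N^{-3}$ and*
$$\Pr\{x\in\Omega,\ |a_x(\xi)-1|>\lambda\}\le Ce^{-cK\lambda^2}\qquad(\xi\in\mathbb T,\ \lambda>0).$$

The sharp constant needs more precise information. Suppose that $\gamma>0$, and fix $m$. Put $d=\lfloor L/m\rfloor$ and $n=\lfloor N/d\rfloor$, so that
$$n/m\sim K\sim(\log N)/\gamma.$$
For $\xi\in\mathbb T$, define the *subband record* of size $(m,n)$ by
$$y^\xi_j=\sum_{t=(j-1)d+1}^{jd}\xi^tx_t,\qquad1-m\le j\le n.$$
These records have two properties.

**(S1)** If $|\operatorname{Im}\xi|\ge K/L$, the density of $y^\xi$ is at most $C_m$ times the density of a circular Gaussian record scaled by a constant $1+o(1)$.

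To check this, note that the entries are independent Gaussians with $\mathbb E|y_j^\xi|^2=d/N$. They satisfy $|\mathbb E(y_j^\xi)^2|=\varrho d/N$, where $\varrho\le1/(d|\operatorname{Im}\xi|)\le2m/K$. Each entry has density at most $\sqrt{(1+\varrho)/(1-\varrho)}$ times the circular density of variance $(1+\varrho)d/N$. The product of these $n+m$ factors is $e^{O(m^2)}$.

**(S2)** For $\xi=e^{2\pi ik/d}$ with $d/8\le k\le3d/8$, the records $y^\xi$ are independent, and each is a constant multiple of a circular Gaussian record. This follows from orthogonality of the discrete Fourier transform on each block.

**Proposition 6.** *Let $0<\gamma<\infty$ and $\epsilon,R>0$. For every sufficiently large fixed $m$, all large $N$, and every $\xi\in\mathbb T$ with $|\operatorname{Im}\xi|\ge K/L$,*
$$\Pr\Big\{\sup_{|\alpha|\le R}\big|a_x(\xi e^{-\alpha/L})-a_{y^\xi}(e^{-\alpha/m})\big|>\epsilon\Big\}\le N^{-2}.$$

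Propositions 5 and 6 are proved in Appendices A.3 and A.4. They lead to the main result.

**Theorem 7.** *Let $L=L(N)\ge1$ satisfy $L\log N/N\to\gamma\in[0,\infty)$.*

*(a) If $\gamma<\pi^2/4$, there is $c=c(\gamma)>0$ such that*
$$\Pr\{\rho(H^+H')\le e^{-c/L}\}\to1.$$

*(b) If $\gamma>\pi^2/4$, there is $c=c(\gamma)>0$ such that*
$$\Pr\{\rho(H^+H')\ge e^{c/L}\}\to1.$$

*Remark.* Every fixed depth falls under (a), so the theorem contains the corresponding result of [1].

*Proof.* (a) Apply Proposition 5 at the $N$th roots of unity and use Bernstein's inequality. With probability tending to one,
$$\|a_x-1\|_\infty\le C\sqrt{(\log N)/K}.\tag{10}$$
We claim that, for some constant $\delta>0$, $\operatorname{Re}a_x\ge\delta$ on $\mathbb T$ with probability tending to one. For $\gamma=0$ this follows from (10).

For $\gamma>0$, choose $\sqrt\gamma<\tau<\pi/2$ and put $\delta=\frac14e^{-\tau}\cos\tau$. Fix $m$ so large that the bound in Proposition 1 is at least $3\delta$ and Proposition 6 holds with $\epsilon=\delta$ and $R=1$. If $|\operatorname{Im}\xi|\ge K/L$, then (S1), the scale invariance of $J$ and Proposition 4(a) give
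$$\Pr\{\operatorname{Re}a_x(\xi)<2\delta\}\le N^{-2}+C_me^{-\tau^2n/m+o(n)}=N^{-2}+N^{-\tau^2/\gamma+o(1)}.$$
This is $o(1/N)$, so we may sum over all such $N$th roots of unity.

Only $O(K^2)$ of the $N$th roots of unity have $|\operatorname{Im}\xi|<K/L$. By Proposition 5, their total failure probability is at most $N^{-3}+CK^2e^{-cK}\to0$. Between adjacent roots, (10) shows that $a_x$ varies by $O(L/N)$. This proves the claim.

The minimum principle gives $\operatorname{Re}a_x\ge\delta$ on the closed unit disc. By (10) and Bernstein's inequalities, $\operatorname{Re}a_x\ge\delta/2$ on $|z|\le e^{c/L}$ for small $c$. Now use (2).

(b) Choose $\pi/2<\tau<\min(\pi,\sqrt\gamma)$. Take $\epsilon$ and $\mathcal D$ from Lemma 2, and choose $R$ with $\mathcal D\subset\{|\alpha|\le R\}$. Fix a pair $m,X$ from that lemma, with $m$ so large that Proposition 6 applies and
$$I:=-2m^2\log\cos(\tau/m)<\gamma.$$
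This is possible because $I\to\tau^2$ as $m\to\infty$.

The prediction polynomial is a continuous, scale-invariant function of the form. For each frequency in (S2), Proposition 4(b) therefore shows that
$$\sup_{\alpha\in\mathcal D}|a_{y^\xi}(e^{-\alpha/m})-a_X(e^{-\alpha/m})|\le\epsilon$$
has probability at least $e^{-In/m-o(n)}=N^{-I/\gamma-o(1)}$. There are $N^{1-o(1)}$ such events, and they are independent. So one of them occurs with probability tending to one.

By a union bound, the approximation of Proposition 6 holds at all these frequencies with probability tending to one. Lemma 2 then gives $\xi$ and $\alpha\in\mathcal D$ with $a_x(\xi e^{-\alpha/L})=0$. By (2), part (b) holds with $c=\min_{\mathcal D}\operatorname{Re}\alpha$. ∎

## 4. Discussion and conclusions

### 4.1 Scope and extensions

Theorem 7 concerns the pure-noise model of the main probabilistic theorem in [1]. It does not decide the critical case $\gamma=\pi^2/4$. We expect instability to persist when $N/\log N\ll L\le N$, but we have not proved this, because Lemma 3 does not cover that range. Stacked input–output matrices would need a multichannel version of Proposition 1, and we make no claim about their threshold.

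### 4.2 Conclusion

A Gaussian Hankel model loses stability at depth $(\pi^2/4+o(1))N/\log N$. The record contains about $L$ frequency bands. Near the threshold, a band away from the real axis produces an unstable root with probability $\exp(-(\pi^2/4+o(1))N/L)$, and instability begins when one of these rare events becomes likely.

## References

1. N. P. Lawrence, P. D. Loewen, S. Wang, M. G. Forbes, R. B. Gopaluni. Stabilizing reinforcement learning control: A modular framework for optimizing over all stable behavior. *Automatica* 164 (2024), 111642.
2. N. P. Lawrence, P. D. Loewen, S. Wang, M. G. Forbes, R. B. Gopaluni. Deep Hankel matrices with random elements. arXiv:2404.15512.
3. J. Makhoul. Linear prediction: A tutorial review. *Proc. IEEE* 63 (1975).
4. H. B. Mann, A. Wald. On the statistical treatment of linear stochastic difference equations. *Econometrica* 11 (1943).
5. K. N. Berk. Consistent autoregressive spectral estimates. *Ann. Statist.* 2 (1974).
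6. H.-Z. An, Z.-G. Chen, E. J. Hannan. Autocorrelation, autoregression and autoregressive approximation. *Ann. Statist.* 10 (1982).
7. A. Onatski, H. Uhlig. Unit roots in white noise. *Econometric Theory* 28 (2012).
8. B. Djehiche, O. Mazhar, C. R. Rojas. Finite impulse response models: A non-asymptotic analysis of the least squares estimator. arXiv:1911.12794.
9. A. Onatski, V. Kargin. The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091.
10. B. Bercu, F. Gamboa, A. Rouault. Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Process. Appl.* 71 (1997).
11. D. T. L. Lee, M. Morf, B. Friedlander. Recursive least squares ladder estimation algorithms. *IEEE Trans. Acoust. Speech Signal Process.* 29 (1981).
12. H. Lev-Ari, T. Kailath. Lattice filter parameterization and modeling of nonstationary processes. *IEEE Trans. Inform. Theory* 30 (1984).
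13. P. Friz, H. Oberhauser. A generalized Fernique theorem and applications. *Proc. Amer. Math. Soc.* 138 (2010).
14. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
15. R. Hunt, B. Muckenhoupt, R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.* 176 (1973).
16. E. M. Stein, G. Weiss. Interpolation of operators with change of measures. *Trans. Amer. Math. Soc.* 87 (1958).

## Appendix A. Frequency localization for random Hankel matrices

Throughout, $\log N\le\gamma_0K$. For Section 3.3, take $\gamma_0=\gamma+1$. A function appearing in a product of operators acts by multiplication.

### A.1 Weighted estimates

For $\xi\in\mathbb T$, define
$$w_\xi(\zeta)=1+L|\zeta-\xi|,\qquad\|u\|_s=\|w_\xi^su\|,\qquad|u|_s=\sup_{\mathbb T}w_\xi^s\,[u].$$
The center $\xi$ is suppressed, and all bounds are uniform in it. We use the inequality $w_\xi(\zeta)\le w_\xi(\zeta')w_{\zeta'}(\zeta)$ freely. For $|s|\le1/4$, the truncated power weights $w_\xi^{2s}$ have uniformly bounded $A_2$ constants. Interval projections are therefore uniformly bounded in $\|\cdot\|_s$.

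If $q$ is supported in $[-L,L]$ and $|\alpha|\le R$, then
$$|q(\zeta e^{-\alpha/L})|^2\le C_RL\int|q|^2w_\zeta^{-4}.\tag{11}$$
Indeed, take a smooth compactly supported $\varphi$ equal to one on $[-1,1]$. The value in question is the convolution on $\mathbb T$ of $q$ with $\sum_j\varphi(j/L)e^{-\alpha j/L}z^j$. Poisson summation bounds this kernel by $C_RLw_1^{-4}$, and Cauchy–Schwarz gives (11). When $\alpha=0$, the support of $q$ may be translated.

For $q\in\mathcal P_L$ and $|s|,|s'|\le1/4$,
$$\|qu\|_{s+s'}\le C\|q\|_s|u|_{s'},\qquad\|P_L(\bar uv)\|_{-s}\le C|u|_{s'}\|v\|_{-s-s'}.\tag{12}$$
For the first bound, insert (11) and exchange the integrals. The weights vary by bounded factors on each window, so the inner integral satisfies
$$L\int|u|^2w_\xi^{2s+2s'}w_{\zeta'}^{-4}\le CL|u|_{s'}^2\int w_\xi^{2s}w_{\zeta'}^{-4}\le C|u|_{s'}^2\,w_\xi(\zeta')^{2s}.$$
The second bound follows by duality.

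Let $\Gamma_x=P_L\bar xP_NxP_L$, which represents $G_x$ on $z\mathcal P_{L-1}$. Suppose that $x\in\Omega$ and $0\le\eta\le1$. For a small constant $c_1$, the operator $P_L-c_1(\Gamma_x+\eta P_L)$ has norm at most $1-c$ on $L^2$. By (12), it has norm at most $C$ for $\|\cdot\|_{\pm1/4}$. Interpolation and a Neumann series give $s\in(0,1/4]$, depending only on $C_0$, such that
$$\|(\Gamma_x+\eta)^{-1}q\|_{\pm s}\le C\|q\|_{\pm s}\qquad(q\in z\mathcal P_{L-1}).\tag{13}$$
We fix this $s$ from now on.

Evaluation at a point $z_0$ is represented on $z\mathcal P_{L-1}$ by $v=\sum_{j=1}^L\bar z_0^{\,j}z^j$. If $z_0=\xi e^{-\alpha/L}$ with $|\alpha|\le R$, then $|v|\le C_RL/w_\xi$. Consequently $k=(\Gamma_x+\eta)^{-1}v$ satisfies
$$\|k\|_s+\|kx\|_s+\|P_N(kx)\|_s\le C_R\sqrt L.\tag{14}$$

### A.2 Proof of Lemma 3

The seminorm $[x](\zeta)$ has mean square at most $2$ and is bounded by $C\sqrt L\|x\|$. Its Lipschitz constant in standard Gaussian coordinates is thus $C/\sqrt K$. Concentration, with a cover of $\mathbb T$ by $O(L)$ windows, gives $\sup[x]\le C$ outside an event of probability $\frac12e^{-DK}$. Assume this bound.

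Put $\zeta_l=e^{2\pi il/(N+L)}$. For a sequence $u$, let $\tilde u(z)=u(z)-u(\zeta_1z)$, whose coefficients are $(1-\zeta_1^t)u_t$. This multiplier has modulus at most $2$, and at most $C/K$ on $[1-L,0]\cup[N+1,N+L]$. For $q\in\mathcal P_L$,
$$\widetilde{qx}=q\tilde x+\tilde q\,x(\zeta_1z),\qquad\|\tilde q\|\le C\|q\|/K.$$
By (12),
$$2\|P_N(qx)\|\ge\|q\tilde x\|-C\|q\|/K.\tag{15}$$

Divide $\mathbb T$ into $20L$ equal arcs, starting at $1$. For large $K$, each open arc contains $k\ge K/50$ disjoint pairs $\{\zeta_l,\zeta_{l+1}\}$. Condition on the imaginary parts of the $x_t$. The corresponding $k$ values $\tilde x(\zeta_l)$ are then independent, with densities at most $1/\pi$. Their squared moduli sum to less than $\delta k$ with probability at most $(e\delta)^k$. For small $\delta=\delta(\gamma_0,D)$, this happens in no arc, except with probability $\frac12e^{-DK}$.

The sequence $q\tilde x$ is supported in an interval of length at most $2(N+L)$. Discrete Parseval therefore gives
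$$\|q\tilde x\|^2\ge\frac1{2(N+L)}\sum_l|q(\zeta_l)\tilde x(\zeta_l)|^2\ge\frac{c\delta}{20L}\sum_{\text{arcs}}\min_{\text{arc}}|q|^2 .$$
Let $q_*$ be the step function that takes, on each arc, a value of $q$ of least modulus there. Then
$$\|q-q_*\|\le\frac{2\pi}{20L}\|q'\|\le\frac12\|q\|.$$
Hence $\|q\tilde x\|^2\ge c\delta\|q\|^2/4$. For large $K$, (15) completes the proof. ∎

### A.3 Proof of Proposition 5

We take $\Omega$ from Lemma 3 with $D\ge3\gamma_0$. A further lower bound on $D$, depending only on $\gamma_0$, is imposed in Step 2.

Write $a_xx=g_-+r_x+g_+$, where $g_-$ is supported in $[1-L,0]$ and $g_+$ in $[N+1,N+L]$. Put
$$M_\xi(x)=\sup_{\mathbb T}w_\xi^{-s}\big(|a_x-1|+|g_-|+|g_+|\big),\qquad\mu=\sup_{\xi,\kappa}\mathbb E_\kappa[M_\xi\mathbf 1_\Omega].$$
Here $\kappa$ ranges over $[0,1]$. The number $\mu$ is finite, because $M_\xi\le C\sqrt L$ on $\Omega$. On $\Omega$ we also have
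$$|r_x-x|_{-s}\le CM_\xi(x).\tag{16}$$
Along with the proposition, we will prove
$$\mu\le C/\sqrt K.\tag{17}$$

**Step 1: fluctuations.** Let $x,x'\in\Omega$ and $h=x-x'$. Subtracting the normal equations gives
$$a_x-a_{x'}=-\Gamma_x^{-1}P_L\big(\bar xP_N(a_{x'}h)+\bar h\,r_{x'}\big).\tag{18}$$
By (12), (13) and (16), its $\|\cdot\|_{-s}$ norm is at most $C(1+M_\xi(x'))\|h\|$. The same bound holds for the changes in $g_\pm$, which are interval projections of $(a_x-a_{x'})x+a_{x'}h$.

Let $F(x)$ be the real or imaginary part of $a_x(\xi)-1$, $g_-(\xi)$ or $g_+(\xi)$. By (11),
$$|F(x)-F(x')|\le C\sqrt L\,(1+M_\xi(x'))\,\|x-x'\|.$$
The set $\Omega\cap\{M_\xi\le4\mu\}$ has probability at least $2/3$. Its intersections with $\{F\le\operatorname{med}F\}$ and $\{F\ge\operatorname{med}F\}$ each have probability at least $1/6$. Concentration of the distances to these two sets gives, for every $\kappa$,
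$$\Pr\big\{x\in\Omega,\ |F-\operatorname{med}F|>\lambda(1+\mu)/\sqrt K\big\}\le Ce^{-c\lambda^2}.\tag{19}$$
The functions $g_\pm$ are odd in $x$, so we can take their medians to be zero.

**Step 2: the center.** We show that
$$\big|\mathbb E_\kappa[(a_x(\xi)-1)\mathbf 1_\Omega]\big|\le C(1+\mu)/\sqrt K.\tag{20}$$
To work with smooth functions of $x$, define
$$T=P_NxP_L,\qquad\Gamma=T^*T+N^{-1}P_L+(1-P_L),\qquad W=\Gamma^{-1}T^*,$$
and put $\hat a=1-Wx$ and $\hat r=P_N(\hat ax)$. On $\Omega$ we have $\|\hat a-a_x\|+\|\hat r-r_x\|\le C/N$. Hence $\|\hat a-a_x\|_\infty+\sup[\hat r-r_x]\le C/\sqrt K$ there.

For $\kappa=0$, the modulation $x_t\mapsto\zeta^tx_t$ preserves the law and sends $\hat a(z)$ to $\hat a(\zeta z)$. So $\mathbb E_0\hat a(\xi)=1$. Let $\partial_t,\bar\partial_t$ be the Wirtinger derivatives in $x_t$. Gaussian integration by parts gives
$$\frac{d}{d\kappa}\mathbb E_\kappa\hat a(\xi)=\frac1{2N}\,\mathbb E_\kappa\sum_t(\partial_t^2+\bar\partial_t^2)\hat a(\xi).\tag{21}$$
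Direct differentiation gives $\partial_t\hat a=-Wz^t\hat a$ and $\bar\partial_t\hat a=-\Gamma^{-1}P_Lz^{-t}\hat r$. Differentiating again,
$$\partial_t^2\hat a=2Wz^tWz^t\hat a,\qquad\bar\partial_t^2\hat a=2\Gamma^{-1}P_Lz^{-t}W^*z^{-t}\hat r.$$
These expressions vanish for $t\notin[1-L,N]$, so we may sum over all integers $t$.

Let $W(\zeta,\zeta')$ be the integral kernel of $W$, and put $\beta(\zeta)=W(\zeta,\bar\zeta)$. Fourier inversion gives
$$\sum_t(z^tWz^tu)(\zeta)=\beta(\zeta)u(\bar\zeta),\qquad\sum_t(z^{-t}W^*z^{-t}u)(\zeta)=\overline{\beta(\bar\zeta)}\,u(\bar\zeta).$$
Take $k$ as in (14), with $z_0=\xi$ and $\eta=1/N$. The sum in (21) equals
$$2\big\langle\beta(\zeta)\hat a(\bar\zeta),\,Tk\big\rangle+2\big\langle\overline{\beta(\bar\zeta)}\,\hat r(\bar\zeta),\,k\big\rangle.$$
By (12), (14) and (16), on $\Omega$ its modulus is at most
$$C\sqrt L\,\|\beta\|\,(1+M_{\bar\xi}).\tag{22}$$

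We claim that $\|\beta\|^2\le CN$ on $\Omega$. Let $\chi$ be multiplication by the indicator of the upper semicircle. The commutator $[P_j,\chi]$ has a kernel supported on pairs in opposite semicircles, with modulus at most $\min(j,2/|\zeta-\zeta'|)$. The integral of its squared modulus in $\zeta'$ is at most $Cj/(1+j|\operatorname{Im}\zeta|)$. Using $\sup[x]\le C$, we obtain
$$\|[P_N,\chi]\|_F^2+\|[P_L,\chi]\|_F^2+\|x[P_L,\chi]\|_F^2\le C\log N.$$
Now $[T,\chi]=[P_N,\chi]xP_L+P_Nx[P_L,\chi]$, and the operators $xP_L$, $T$ and $\Gamma^{-1}$ have norms at most $C$. The product and inverse rules for commutators give $\|[W,\chi]\|_F^2\le C\log N$.

Applying (11) in the first variable of the kernel gives
$$\|\beta\|^2\le CL\iint|W(\zeta',\zeta)|^2\,w_{\bar\zeta}(\zeta')^{-4}.$$
Pairs in opposite semicircles contribute at most $\|[W,\chi]\|_F^2\le CK$ to the double integral. For pairs in the same semicircle, $|\zeta'-\bar\zeta|\ge|\operatorname{Im}\zeta|$. Since $\int|W(\zeta',\zeta)|^2d\zeta'\le N\|W\|^2$, these pairs contribute at most
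$$CN\int(1+L|\operatorname{Im}\zeta|)^{-4}\le CK.$$
This proves the claim. By (22), the event $\Omega$ contributes at most $C(1+\mu)/\sqrt K$ to (21).

For every $x$ we have $\|\Gamma^{-1}\|\le N$ and $\|T\|\le\sqrt L\|x\|$. So $\hat a(\xi)$ and the sum in (21) are bounded by $(N+\|x\|)^{C_1}$, with an absolute exponent $C_1$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $1/N$ to their expectations once $D$ is large in terms of $\gamma_0$. This choice of $D$ does not involve $C_0$ or $s$. Integrating (21) proves (20).

**Step 3: closing the estimate.** By (19) and (20), all the medians are $O((1+\mu)/\sqrt K)$. So (19) holds with the median replaced by zero.

Put $p=2/s$. By (11) and Jensen's inequality,
$$M_\xi^p\le CL\int w_\xi^{-2}\big(|a_x-1|^p+|g_-|^p+|g_+|^p\big).$$
Take expectations on $\Omega$ and use $L\int w_\xi^{-2}\le C$. This gives $\mu\le C(1+\mu)/\sqrt K$. Since $K\to\infty$, (17) follows. Then (19), centered at zero, proves the proposition. ∎

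### A.4 Proof of Proposition 6

Replace $x_t$ by $\xi^tx_t$, and center all weights at $1$. This preserves $\Omega$ and Gaussian concentration, and it turns $M_\xi$ into $M_1$. The record $y=y^\xi$ now consists of the block sums of $x$. Put $\check y(z)=y(z^d)$. Constants below may depend on $\gamma$ and $R$, but not on $m$. We take $N$ large in terms of $m$.

**Step 1: a good event.** Call $x$ *good* if
$$x\in\Omega,\qquad G_y(q)\ge c\|q\|^2\ \ (q\in\mathcal P_m),\qquad\sup[\check y]\le C,\qquad|x-\check y|_{-s}\le Cm^{-s/2}.$$
We show that this fails with probability $O(N^{-3})$.

The first three conditions follow from Lemma 3 and (S1). For the third, note that $z\mapsto z^d$ maps a window to an arc of half-length between $1/(2m)$ and $1/m$.

For the fourth, split $x$ into residue classes:
$$x=\sum_{j=0}^{d-1}z^{-j}x^{(j)}(z^d)+x^{\rm rest},\qquad y=\sum_jx^{(j)}.$$
Here $x^{\rm rest}$ contains the at most $2d$ samples outside $[1-md,nd]$. On windows centered where $w_1\le2\sqrt m$, we have $|z^{-j}-1|\le C/\sqrt m$. Also $[x^{(j)}(z^d)]\le C\sqrt m\|x^{(j)}\|$. At these centers, the seminorm $[x-\check y]$ is therefore at most $C\sqrt d\|x\|$, and its mean square is at most $C/m$.

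Its Lipschitz constant in standard Gaussian coordinates is thus $C/\sqrt{mK}$. Concentration and a cover by windows give $[x-\check y]\le C/\sqrt m$ throughout $\{w_1\le\sqrt m\}$, with probability at least $1-N^{-3}$. Elsewhere $[x-\check y]\le C$ and $w_1^{-s}\le m^{-s/2}$. This gives the fourth condition.

**Step 2: a typical record nearby.** Call a good record $x'$, with block sums $y'$, *typical* if
$$M_1(x')\le K^{-1/4},\qquad\|a_{y'}-1\|_\infty+\|r_{y'}-y'\|\le1/m.$$
The first condition has probability tending to one by (17). So does the second, because $m$ is fixed and $G_{y'}$ tends to the identity by the law of large numbers. Both statements are uniform in $\xi$.

By concentration, with probability at least $1-N^{-2}$ the record $x$ is good and has the form
$$x=x'+h,\qquad x'\text{ typical},\qquad\|h\|\le C\sqrt{(\log N)/N}\le C/\sqrt L.$$
The rest of the proof is deterministic on this event.

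Let $U$ repeat each entry $d$ times, so that $(Uu)_t=u_{\lceil t/d\rceil}$. Put $h^\circ=P_{[1-md,nd]}h$. Then $y-y'=U^*h^\circ$, and $\|y-y'\|\le C/\sqrt m$.

Fix $|\alpha|\le R$. Let $v$ represent evaluation at $e^{-\alpha/L}$ on $z\mathcal P_{L-1}$, and let $v_y$ represent evaluation at $e^{-\alpha/m}$ on $z\mathcal P_{m-1}$. Put $k=\Gamma_x^{-1}v$ and $k_y=\Gamma_y^{-1}v_y$, where $\Gamma_y=P_m\bar yP_nyP_m$. Pairing (18) with $v$ gives
$$a_x(e^{-\alpha/L})=a_{x'}(e^{-\alpha/L})-\langle a_{x'}h,P_N(kx)\rangle-\langle\bar kr_{x'},h\rangle.$$
By (11), (12), (14) and (16), we can replace $a_{x'}$ by $1$ and $r_{x'}$ by $x'$ at a cost $CM_1(x')$. Thus
$$a_x(e^{-\alpha/L})=1-\langle h,P_N(kx)\rangle-\langle\bar kx',h\rangle+O(K^{-1/4}).\tag{23}$$
Apply the same identity to $y$ and $y'$. Using $\|k_y\|+\|k_yy\|\le C\sqrt m$ and $\|k_y\|_\infty\le Cm$, we get
$$a_y(e^{-\alpha/m})=1-\langle h^\circ,UP_n(k_yy)\rangle-\langle U(\bar k_yy'),h^\circ\rangle+O(m^{-1/2}).\tag{24}$$

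**Step 3: comparing the formulas.** Write $u\simeq u'$ if $\|u-u'\|\le Cm^{-s/2}\sqrt L$. For an interval $I$ of length at most $d$,
$$\|P_Iu\|\le Cm^{-s/2}\|u\|_s.\tag{25}$$
To see this, split $u$ according to whether $w_1\le\sqrt m$. The first part has Fourier coefficients at most $C(\sqrt m/L)^{1/2}\|u\|$, so it contributes at most $Cm^{-1/4}\|u\|$. The second part has norm at most $m^{-s/2}\|u\|_s$.

By (12), (14), (25) and the goodness of $x$,
$$k\simeq P_{md}k,\qquad P_N(xk)\simeq P_{nd}\check yP_{md}k.$$
Put $\check\Gamma=P_{md}\bar{\check y}P_{nd}\check yP_{md}$. The second inequality of (12) now gives
$$P_{md}v=P_{md}\bar xP_N(xk)\simeq P_{md}\bar{\check y}P_N(xk)\simeq\check\Gamma P_{md}k.$$

Splitting indices modulo $d$ shows that $\check\Gamma$ is a direct sum of $d$ copies of $\Gamma_y$. It therefore has an inverse of norm at most $C$ on the range of $P_{md}$, and $\check\Gamma Uk_y=Uv_y$. The coefficients of $Uv_y$ and $P_{md}v$ differ by $O(1/m)$. It follows that $Uk_y\simeq k$, and hence
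$$UP_n(k_yy)=P_{nd}\check y\,Uk_y\simeq P_N(kx).\tag{26}$$

Next, $Uu=(1+z^{-1}+\cdots+z^{1-d})\,u(z^d)$. Using this formula and the goodness of $x'$,
$$U(\bar k_yy')=z^{1-d}\,\overline{Uk_y}\,y'(z^d)\simeq z^{1-d}\bar kx'\simeq\bar kx'.\tag{27}$$
The last step uses $|z^{1-d}-1|\le2(w_1/m)^s$ and $\|kx'\|_s\le C\sqrt L$.

Finally, $h-h^\circ$ is supported on two intervals of length at most $d$. By (25), replacing $h$ with $h^\circ$ in (23) costs $O(m^{-s/2})$. Since $\|h\|\le C/\sqrt L$, equations (23), (24), (26) and (27) give
$$\sup_{|\alpha|\le R}\big|a_x(e^{-\alpha/L})-a_y(e^{-\alpha/m})\big|\le C\big(m^{-s/2}+K^{-1/4}\big).$$
This is less than $\epsilon$ when first $m$ and then $N$ are sufficiently large. ∎
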